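# A Short Proof of the Optimal Rates for Differentially Private Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise learning scores a model on pairs of records, as in metric learning and AUC maximization. Xue, Yang, Huai and Wang attained the optimal population error for this problem under differential privacy (DP). With $n$ records in dimension $d$, their $(\epsilon,\delta)$-DP rates are $O(\frac1n+\frac{d\log(1/\delta)}{n^2\epsilon^2})$ for strongly convex losses and $O(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon})$ for convex losses. Under $\epsilon$-DP, $d^2$ replaces $d\log(1/\delta)$. We derive all four rates from one short, self-contained argument. Our estimator takes $O(\log n)$ noisy proximal steps on the whole sample. A single sensitivity inequality gives both privacy and generalization, and the empirical error follows from the definition of a minimizer. The argument needs no smoothness and removes the condition number from the strongly convex bound.

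## 1 Introduction

In ranking, metric learning and AUC maximization, the loss compares two records. Each record then enters many terms of the empirical risk, and these terms are dependent. When the records are sensitive, the learner should also satisfy differential privacy [Dwork *et al.*, 2006].

The first population bounds for private pairwise learning were given by [Huai *et al.*, 2020]. The main result of [Xue *et al.*, 2021], their Theorems 1 and 3, is that private estimators can match the lower bounds inherited from pointwise learning. Their proof analyzes two algorithms, and for each it needs the sensitivity and the convergence rate of projected gradient descent (PGD). Another route is to form $\lfloor n/2\rfloor$ independent pairs and apply a pointwise theorem of [Feldman *et al.*, 2020] or [Gopi *et al.*, 2022]. The work then lies in the proof of that theorem. Table 1 lists what each route requires. We ask:

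*Can one elementary argument give the optimal rates for both classes of losses and both notions of privacy?*

| Proof | Analytic input | Splits the sample | Passes to the population risk | Strongly convex case | Privacy treated |
|---|---|---|---|---|---|
| [Xue *et al.*, 2021] | nonexpansive gradient steps, PGD rates | yes (convex case) | in every epoch | separate algorithm | both |
| Phased-SGD [Feldman *et al.*, 2020] | nonexpansive gradient steps, SGD rate | yes | in every phase | further argument | $\delta>0$ |
| Phased-ERM [Feldman *et al.*, 2020] | sensitivity of minimizers | yes | in every phase | further argument | $\delta>0$ |
| [Gopi *et al.*, 2022] | log-concave isoperimetry, Wasserstein stability | no | once | same argument | $\delta>0$ |
| This paper | sensitivity of minimizers | no | once | same argument | both |

Table 1: Ingredients of the proofs. The three middle rows concern pointwise losses and apply after pairing the records.

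We show that it can. We keep the localization idea of [Feldman *et al.*, 2020], in which each round repairs the noise of the previous one, but every round now uses the *same* empirical risk. This has two consequences.

- Localization becomes a deterministic inequality, valid for every dataset and every value of the noise. There are no blocks, and no conditional population bounds against random comparators. The data distribution enters once, at the end, through the inequality already used for privacy.
- One bound (Lemma 2) covers all four settings. The strongly convex and convex rates are two choices of its parameter, and the privacy model enters only through the second moment of the noise.

What we reprove is that the four rates are attained. We use a different estimator and do not reanalyze the particular algorithms of [Xue *et al.*, 2021]. Under their assumptions, our estimator can be implemented with asymptotically fewer gradient evaluations than theirs (Appendix C.4).

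## 2 Preliminaries

We write $D\sim D'$ if two datasets of size $n\ge2$ differ in at most one entry. Unmarked norms are Euclidean and logarithms without a base are natural.

**Definition 1** (Differential Privacy [Dwork *et al.*, 2006])**.** Let $\epsilon>0$ and $0\le\delta<1$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)+\delta$ for every $D\sim D'$ and every event $S$. The case $\delta=0$ is called $\epsilon$-DP.

**Definition 2.** Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter $\|\mathcal C\|_2>0$ and projection $\Pi_{\mathcal C}$. For a loss $\ell$, a dataset $D=(z_1,\dots,z_n)$ and a distribution $\mathcal P$, put
$$L(w;D)=\frac1{n(n-1)}\sum_{a\ne b}\ell(w;z_a,z_b),\qquad L_{\mathcal P}(w)=\mathbb E_{(z,z')\sim\mathcal P^2}\,\ell(w;z,z').$$
The **population error** of $w$ is $\mathrm{Err}_{\mathcal P}(w)=L_{\mathcal P}(w)-\min_{\mathcal C}L_{\mathcal P}$.

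Losses are assumed measurable and integrable. Expected errors are taken over $D\sim\mathcal P^n$ and the noise.

We use the following centered noise density $\nu$ on $\mathbb R^d$, and write $V=\mathbb E_{\zeta\sim\nu}\|\zeta\|^2$.

- If $\delta=0$, then $\nu(x)\propto\exp(-\epsilon\|x\|_1/\sqrt d)$ and $V=2d^2/\epsilon^2$.
- If $\delta>0$, then $\nu=\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=(\epsilon+2\log\frac1\delta)/\epsilon^2$, and $V=d\sigma^2$.

Our bounds in terms of $V$ hold for all $\epsilon$ and $\delta$. When stating rates for $\delta>0$ we assume $\epsilon\le2\log\frac1\delta$, so that $V\le4d\log(1/\delta)/\epsilon^2$. This includes the usual range $\epsilon\le1$, $\delta\le\frac12$. A restriction of this kind is implicit in [Xue *et al.*, 2021], since the classical Gaussian calibration used there fails for large $\epsilon$ [Balle and Wang, 2018].

## 3 Strongly Convex Case

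**Assumption 1:** Each $\ell(\cdot;z,z')$ is $G$-Lipschitz and $\alpha$-strongly convex on $\mathcal C$.

The algorithm and both lemmas allow $\alpha=0$, so they will also serve in Section 4. Fix $\lambda>0$ with $\lambda\ge\alpha$. For $i\ge1$ and $y\in\mathbb R^d$, define
$$\lambda_i=8^{i-1}\lambda,\qquad \Delta_i=\frac{4G}{n\lambda_i},\qquad P_i(y;D)=\arg\min_{w\in\mathcal C}\Big\{L(w;D)+\frac{\lambda_i-\alpha}2\|w-y\|^2\Big\}.\tag{1}$$
The objective is $\lambda_i$-strongly convex, so its minimizer is unique.

---

**Algorithm 1** Noisy Proximal Steps

**Input:** dataset $D$, parameter $\lambda$, and a point $w_0\in\mathcal C$ fixed in advance.

1. Let $k=\lceil\log_8n\rceil$ and draw $\zeta_1,\dots,\zeta_k\sim\nu$ independently.
2. For $i=1,\dots,k$, let $w_i=P_i(w_{i-1};D)+2^i\Delta_i\zeta_i$.
3. Return $\hat w=\Pi_{\mathcal C}(w_k)$.

---

The next lemma shows that round $i$ has sensitivity $\Delta_i$. The round therefore spends a $2^{-i}$ share of the privacy budget.

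**Lemma 1.** *Under Assumption 1, for all $D\sim D'$ and $y,y'\in\mathbb R^d$,*
$$\|P_i(y;D)-P_i(y';D')\|\le\|y-y'\|+\Delta_i.\tag{2}$$

Applied to two runs with the same iterates, (2) gives privacy. Applied to two runs with the same noise, it gives generalization. The noise of round $i$ raises the empirical risk by at most $\lambda_{i+1}/2$ times its squared length, and in expectation these costs halve from round to round. The result is the following.

**Lemma 2.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-DP and*
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat w)\le\frac{\lambda-\alpha}2\|\mathcal C\|_2^2+\frac{G^2}{\lambda}\Big(\frac{10}n+\frac{512V}{n^2}\Big).\tag{3}$$

**Theorem 1.** Suppose Assumption 1 holds with $\alpha>0$, and take $\lambda=\alpha$. For $\delta>0$, Algorithm 1 is $(\epsilon,\delta)$-DP and
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat w)=O\Big(\frac{G^2}{\alpha n}+\frac{G^2d\log(1/\delta)}{\alpha n^2\epsilon^2}\Big).$$
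For $\delta=0$, it is $\epsilon$-DP and
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat w)=O\Big(\frac{G^2}{\alpha n}+\frac{G^2d^2}{\alpha n^2\epsilon^2}\Big).$$

**Remark 1.** Theorem 1 of [Xue *et al.*, 2021] also assumes that the loss is $\beta$-smooth, and its privacy term is ours multiplied by $\|\mathcal C\|_2^2\,\beta/\alpha$. The factor $\|\mathcal C\|_2^2$ does not arise in their proof and cannot be meant for small sets. Indeed, rescaling $w$ makes it arbitrarily small while preserving the errors, $G^2/\alpha$ and $\beta/\alpha$, which would make privacy free. Since $\beta\ge\alpha$, our bound implies theirs with that factor omitted, and implies the printed bound whenever $\|\mathcal C\|_2\ge1$.

## 4 General Convex Case

**Assumption 2:** Each $\ell(\cdot;z,z')$ is convex and $G$-Lipschitz on $\mathcal C$.

This is Assumption 1 with $\alpha=0$, so it only remains to balance the two terms of (3).

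**Theorem 2.** Suppose Assumption 2 holds, and take $\alpha=0$ and $\lambda=\frac G{\|\mathcal C\|_2}\sqrt{\frac{20}n+\frac{1024V}{n^2}}$. For $\delta>0$, Algorithm 1 is $(\epsilon,\delta)$-DP and
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat w)=O\Big(G\|\mathcal C\|_2\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big)\Big).$$
For $\delta=0$, it is $\epsilon$-DP and
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat w)=O\Big(G\|\mathcal C\|_2\Big(\frac1{\sqrt n}+\frac d{n\epsilon}\Big)\Big).$$

**Remark 2.** These are the bounds of Theorem 3 of [Xue *et al.*, 2021], and the first is also the bound of their Theorem 2. We do not need their smoothness and step size conditions, and $n$ need not be a power of two. The price of reusing the data is that privacy losses add across rounds. Step 1 of Appendix C.2 sums them directly, and this calculation also replaces the usual appeals to the Laplace and Gaussian mechanisms.

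## A More Definitions

**Definition 3.** A function $\Phi$ on $\mathcal C$ is $G$-Lipschitz if $|\Phi(w)-\Phi(w')|\le G\|w-w'\|$ for all $w,w'\in\mathcal C$. It is $\mu$-strongly convex if $\Phi-\frac\mu2\|\cdot\|^2$ is convex. It is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

The proofs of Theorems 1 and 2 use two textbook facts. First, $\Pi_{\mathcal C}$ is 1-Lipschitz. Second, if $p$ minimizes a $\mu$-strongly convex $\Phi$ over $\mathcal C$, then
$$\Phi(w)-\Phi(p)\ge\frac\mu2\|w-p\|^2\qquad(w\in\mathcal C).\tag{4}$$
To see (4), compare $p$ with $(1-t)p+tw$ to get $0\le t(\Phi(w)-\Phi(p))-\frac\mu2t(1-t)\|w-p\|^2$. Then divide by $t$ and let $t\downarrow0$.

## B Related Work

The closest earlier argument is Phased-ERM [Feldman *et al.*, 2020]. We take from it the perturbed regularized minimizers, the geometric growth of the regularization, and the comparison of each minimizer with its predecessor. Versions of it appear in [Asi *et al.*, 2021], which covers $\epsilon$-DP with high-probability bounds, and in [Zhang *et al.*, 2022]. Localization is applied to smooth and nonsmooth pairwise losses in [Yang *et al.*, 2021]. All of these use fresh data in each phase. Localizing on a single dataset has precedents in private empirical risk minimization: [Bassily *et al.*, 2014] use two stages, and [Lowy, 2026] shrinks the domain recursively with geometric privacy budgets, inside an outer scheme that splits the sample.

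Our other tools are also known. Lemma 1 combines the sensitivity of regularized minimizers [Bousquet and Elisseeff, 2002; Shalev-Shwartz *et al.*, 2009; Chaudhuri *et al.*, 2011] with the nonexpansiveness of proximal maps [Moreau, 1965]. The Gaussian moment calculation is that of [Abadi *et al.*, 2016; Bun and Steinke, 2016]. Proving stability by coupling the randomness of two runs follows [Hardt *et al.*, 2016; Bassily *et al.*, 2019]. Resampling two records is the standard generalization argument for pairs [Agarwal and Niyogi, 2009]. The last two devices are used in [Xue *et al.*, 2021] as well. Our contribution is the arrangement: localization on one empirical risk, followed by one stability argument for the entire run.

## C Omitted Proofs

### C.1 Proof of Lemma 1

Let $\Phi$ and $\Phi'$ be the objectives in (1) for $(y,D)$ and $(y',D')$, with minimizers $p$ and $p'$. The changed record occurs in a $2/n$ fraction of the terms of $L$, and each such term changes by a $2G$-Lipschitz function. The two quadratics differ by an affine function with gradient $(\lambda_i-\alpha)(y'-y)$. Hence $\Phi-\Phi'$ is Lipschitz with constant $4G/n+\lambda_i\|y-y'\|$. Adding (4) for $\Phi$ and for $\Phi'$ gives
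$$\lambda_i\|p-p'\|^2\le(\Phi-\Phi')(p')-(\Phi-\Phi')(p)\le\Big(\frac{4G}n+\lambda_i\|y-y'\|\Big)\|p-p'\|,$$
which proves (2). $\square$

### C.2 Proof of Lemma 2

Write $p_i=P_i(w_{i-1};D)$, so that $w_i-p_i=2^i\Delta_i\zeta_i$.

**Step 1: privacy.** Fix $D\sim D'$, and let $q_D,q_{D'}$ be the densities of the sequence $(w_1,\dots,w_k)$ on the two inputs. Each is a product of conditional densities. So, along a run on $D$,
$$X:=\log\frac{q_D(w_1,\dots,w_k)}{q_{D'}(w_1,\dots,w_k)}=\sum_{i=1}^k\log\frac{\nu(\zeta_i)}{\nu(\zeta_i+v_i)},\qquad v_i=\frac{p_i-P_i(w_{i-1};D')}{2^i\Delta_i}.$$
The vector $v_i$ is determined by $\zeta_1,\dots,\zeta_{i-1}$, and $\|v_i\|\le2^{-i}$ by (2).

It suffices to show $\Pr(X>\epsilon)\le\delta$. Splitting any event $S$ according to whether $X\le\epsilon$ then gives $\int_Sq_D\le e^\epsilon\int_Sq_{D'}+\delta$, and $\hat w$ is a fixed function of the sequence.

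If $\delta=0$, then $X\le\sum_i\epsilon\|v_i\|_1/\sqrt d\le\epsilon\sum_i2^{-i}\le\epsilon$.

If $\delta>0$, the $i$-th summand is $X_i=(\langle\zeta_i,v_i\rangle+\frac12\|v_i\|^2)/\sigma^2$. For $t>0$,
$$\mathbb E[e^{tX_i}\mid\zeta_1,\dots,\zeta_{i-1}]=e^{(t^2+t)\|v_i\|^2/(2\sigma^2)}\le e^{4^{-i}(t^2+t)/(2\sigma^2)}.$$
Thus $\mathbb Ee^{tX}\le e^{(t^2+t)/(2\sigma^2)}$. Markov's inequality with $t=\epsilon\sigma^2$ gives $\Pr(X>\epsilon)\le e^{(\epsilon-\epsilon^2\sigma^2)/2}=\delta$.

**Step 2: empirical risk.** Let $f=L(\cdot;D)$, and let $w^*$ minimize $L_{\mathcal P}$ over $\mathcal C$. In (1), compare the minimizer $p_1$ with $w^*$, and the minimizer $p_{i+1}$ with $p_i$:
$$f(p_1)\le f(w^*)+\frac{\lambda-\alpha}2\|\mathcal C\|_2^2,\qquad f(p_{i+1})\le f(p_i)+\frac{\lambda_{i+1}}2\|w_i-p_i\|^2\quad(1\le i<k).$$
Since $p_k\in\mathcal C$, we have $\|\hat w-p_k\|\le\|w_k-p_k\|$. The AM–GM inequality and $\lambda_{k+1}\ge n\lambda$ then give
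$$f(\hat w)\le f(p_k)+G\|w_k-p_k\|\le f(p_k)+\frac{\lambda_{k+1}}2\|w_k-p_k\|^2+\frac{G^2}{2\lambda n}.$$
Summing, for every dataset and every value of the noise,
$$f(\hat w)\le f(w^*)+\frac{\lambda-\alpha}2\|\mathcal C\|_2^2+\frac{G^2}{2\lambda n}+\sum_{i=1}^k\frac{\lambda_{i+1}}2\|w_i-p_i\|^2.\tag{5}$$
The $i$-th term of the sum has expectation
$$4\lambda_i\cdot4^i\Delta_i^2V=2^{-i}\cdot\frac{512G^2V}{\lambda n^2}.\tag{6}$$

**Step 3: population risk.** Fix the noise and regard $\hat w=\hat w(D)$ as a function of the data. Applying (2) in each round shows that, for $D\sim D'$,
$$\|\hat w(D)-\hat w(D')\|\le\sum_{i=1}^k\Delta_i\le\frac{32G}{7\lambda n}.$$
For $a\ne b$, let $D^{ab}$ be $D$ with $z_a,z_b$ replaced by fresh independent draws from $\mathcal P$. Then $\hat w(D^{ab})$ has the law of $\hat w(D)$, is independent of $(z_a,z_b)$, and lies within $\frac{64G}{7\lambda n}$ of $\hat w(D)$. Therefore
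$$\mathbb E\,L_{\mathcal P}(\hat w(D))=\mathbb E\,\ell(\hat w(D^{ab});z_a,z_b)\le\mathbb E\,\ell(\hat w(D);z_a,z_b)+\frac{64G^2}{7\lambda n}.$$
Averaging over the pairs and the noise gives $\mathbb EL_{\mathcal P}(\hat w)\le\mathbb Ef(\hat w)+\frac{64G^2}{7\lambda n}$. Now insert (5) and (6). Since $\mathbb Ef(w^*)=L_{\mathcal P}(w^*)$ and $\frac{64}7+\frac12<10$, we obtain (3). $\square$

### C.3 Proofs of Theorems 1 and 2

Privacy is part of Lemma 2. With $\lambda=\alpha$, the right side of (3) is
$$\frac{G^2}\alpha\Big(\frac{10}n+\frac{512V}{n^2}\Big).$$
With $\alpha=0$ and $\lambda$ as in Theorem 2, it is
$$G\|\mathcal C\|_2\sqrt{\frac{20}n+\frac{1024V}{n^2}}\le G\|\mathcal C\|_2\Big(\frac5{\sqrt n}+\frac{32\sqrt V}n\Big).$$
Substitute $V\le4d\log(1/\delta)/\epsilon^2$ for $\delta>0$, and $V=2d^2/\epsilon^2$ for $\delta=0$. $\square$

### C.4 A First-Order Implementation

The theorems are now proved. This section shows that, for the $\beta$-smooth losses of [Xue *et al.*, 2021], the exact minimizers in (1) can be replaced by gradient steps. Approximate minimizers are handled in the same way in [Feldman *et al.*, 2020; Zhang *et al.*, 2022].

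We use Theorem 3.10 of [Bubeck, 2015]: if $\Phi$ is $\mu$-strongly convex and $M$-smooth on $\mathcal C$, with minimizer $p$, then PGD with step size $1/M$ from $x_0\in\mathcal C$ satisfies $\|x_T-p\|^2\le e^{-T\mu/M}\|x_0-p\|^2$.

To approximate $p=P_i(y;D)$, start from $x_0=\Pi_{\mathcal C}(y)$. This point minimizes the quadratic term of (1), so (4) gives $\frac{\lambda_i}2\|x_0-p\|^2\le G\|x_0-p\|$, that is, $\|x_0-p\|\le n\Delta_i/2$. After $\lceil2(1+\beta/\lambda_i)\log n\rceil$ steps of size $1/(\beta+\lambda_i)$, PGD reaches a point $\tilde P_i(y;D)$ within $\Delta_i/2$ of $p$. The deterministic map $\tilde P_i$ thus satisfies (2) with $2\Delta_i$ in place of $\Delta_i$.

Replace the update in Algorithm 1 by
$$w_i=\tilde P_i(w_{i-1};D)+2^{i+1}\Delta_i\zeta_i.$$
Steps 1 and 3 use only (2), so they apply with $\tilde P_i$ and $2\Delta_i$. In Step 2, keep $p_i$ as the exact minimizer. Inequality (5) holds for arbitrary $w_1,\dots,w_k$, and because $\zeta_i$ is centered,
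$$\mathbb E\|w_i-p_i\|^2\le\Delta_i^2/4+4^{i+1}\Delta_i^2V\le4^i\Delta_i^2(4V+1).$$
So Lemma 2 holds with $20$ in place of $10$ and $4V+1$ in place of $V$. Both theorems follow with the same choices of $\lambda$.

Finally, the proofs use only that $L$ is an average over fixed pairs of distinct indices, with each index in a $2/n$ fraction of the pairs. We may therefore average over just the $n$ pairs $(1,2),(2,3),\dots,(n,1)$. The total number of evaluations of $\nabla\ell$ is then
$$O\big(n(\beta/\lambda+\log n)\log n\big).$$
In the strongly convex case $\lambda=\alpha$, and the corresponding count for Algorithm 1 of [Xue *et al.*, 2021] is $\tilde O(n^2\beta/\alpha)$. In the convex case their step size condition implies $\beta\le\frac{2G}{\|\mathcal C\|_2}\max\{\sqrt n/4,\sqrt V\}\le n\lambda$. Our count is then $O(n^2\log n)$, against $\Theta(n^3)$ for their Algorithm 3.
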